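# Beyond Polynomial Rates in Ranking-Based Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The RankOpt and AdaRankOpt algorithms of Malherbe and Vayatis maximize an unknown function on a convex body of $\mathbb R^d$ using only the ranks of its values. Their known error bounds decay polynomially in the number $n$ of evaluations. We show that both algorithms, unmodified, converge at the rate $e^{-\Omega(\sqrt n)}$ on every function with a polynomial or sinusoidal ranking rule. An explicit example shows that the exponent $\sqrt n$ is optimal up to a factor $\ln n$. For a polynomial ranking rule with a nondegenerate maximum, AdaRankOpt converges exponentially, and the bound on its asymptotic rate depends on neither the degree nor the conditioning. Finally, we give a new sampling rule that converges exponentially for every polynomial ranking rule. In each fixed dimension $d\ge3$, its number of comparisons is optimal in both the degree and the accuracy among deterministic algorithms.

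## 1. Introduction

When a simulator or a learning system is tuned, each value of the objective $f$ is expensive, and $f$ need not be concave or continuous. Malherbe and Vayatis (2016) proposed to measure the difficulty of this problem by the order that $f$ induces on its domain. Their RankOpt algorithm evaluates a random point only if some admissible order, consistent with the past, ranks it at least as high as the current best point $\widehat X_n$. AdaRankOpt also selects the class of admissible orders from the data.

Their main theorem assumes that the level sets of $f$ are regular with exponent $\alpha$. It states that, with probability $1-\delta$, RankOpt satisfies
$$\|\widehat X_n-x^\star\|\le C_1\left(\frac{\ln(1/\delta)}n\right)^{\frac1{d(1+\alpha)^2}},\tag{1}$$
where $x^\star$ is the maximizer. AdaRankOpt obeys a bound of the same order. The bound (1) also holds for pure random search, so it shows no benefit from learning the order. Their lower bound, on the other hand, is exponentially small in $n$. They asked which classes of functions have an exponentially decreasing error, and raised the possibility of a more aggressive sampling rule.

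We address both points for parametric ranking structures, which include the one they implemented. For polynomial ranking rules of degree $k$, put $D=\binom{d+k}d$. Our contribution is threefold.

1. We replace (1) by a bound of order $\exp\big(-\frac c{d(1+\alpha)}\sqrt{n/(kD)}\big)$, and prove its analogue for AdaRankOpt. On one explicit polynomial, the error of both algorithms is at least $e^{-100\sqrt n\ln n}$.
2. At a nondegenerate maximum, the error of AdaRankOpt is eventually at most $e^{-c(1-p)n/d^3}$, where $p$ is its exploration parameter.
3. A new algorithm reaches relative accuracy $\varepsilon$ with $O((D+k^3)\ln(D/\varepsilon))$ comparisons, under no regularity condition. We prove a matching lower bound for fixed $d\ge3$.

Section 2 sets up the framework. Sections 3 and 4 treat RankOpt and AdaRankOpt. Section 5 presents the new algorithm and discusses related work. The proofs are in the Appendix.

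## 2. Global optimization and parametric ranking structures

### 2.1 Setup and notations

**Setup.** The domain $\mathcal X\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. The function $f:\mathcal X\to\mathbb R$ is nonconstant, and its ranking rule is $r_f(x,x')=\operatorname{sgn}(f(x)-f(x'))$. An algorithm evaluates $f$ without noise at $X_1,X_2,\dots$, and $\widehat X_n$ is the best of the first $n$ points.

**Notations.** We write $\mu$ for the uniform probability on $\mathcal X$ and $\|\cdot\|$ for the Euclidean norm. We set $\operatorname{osc}_Kg=\sup_Kg-\inf_Kg$, and omit $K$ when it is $\mathcal X$. The space of polynomials of degree at most $k$ is $\mathcal P_k$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The quantile of a point is
$$q(x)=\mu\{x':f(x')>f(x)\}.$$

### 2.2 Ranking structures generated by a linear space

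A space $V$ of functions generates the ranking structure $\mathcal R_V=\{r_g:g\in V\}$. We need a single property of $V$.

**Definition 1 (Remez space).** Let $V$ be a $D$-dimensional space of continuous functions on $\mathcal X$ containing the constants. Let $\kappa\ge1$ and $b\ge\max(2,D^{1/\kappa})$. We call $V$ a $(D,\kappa,b)$-Remez space if
$$\sup_K|g|\le\left(\frac{b\,\mu(K)}{\mu(E)}\right)^\kappa\sup_E|g|\tag{2}$$
for all $g\in V$, all convex bodies $K\subseteq\mathcal X$ and all Borel sets $E\subseteq K$ of positive measure.

Both parametric families of Malherbe and Vayatis have this property.

**Proposition 2 (Polynomial and sinusoidal rules).** *The space $\mathcal P_k$ is a Remez space with $\kappa=k$ and $b=4d$. The space $\{P(\cos2\pi x_1,\dots,\cos2\pi x_d):P\in\mathcal P_k\}$ is a Remez space with $\kappa=(2k+1)^d$ and $b=Cd$. Both have dimension $D=\binom{d+k}d$.*

### 2.3 Regularity and nondegeneracy

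The first condition is the one under which (1) was proved.

**Condition 1 (Regular level sets).** The maximizer $x^\star$ is unique. There are $c_\alpha>0$ and $\alpha\ge0$ such that, for every value $y$ of $f$,
$$\max_{f(x)=y}\|x-x^\star\|\le c_\alpha\min_{f(x)=y}\|x-x^\star\|^{1/(1+\alpha)}.$$

We use it only to convert quantiles into distances.

**Proposition 3 (From quantile to distance).** *If $r_f=r_h$ for a continuous $h$ and Condition 1 holds, then for all $x\in\mathcal X$,*
$$\|x-x^\star\|\le c_\alpha\big(\operatorname{diam}(\mathcal X)\,q(x)^{1/d}\big)^{1/(1+\alpha)}.$$

The second condition is needed only in Theorem 10.

**Condition 2 (Nondegenerate maximum).** The maximizer $x^\star$ is unique and interior to $\mathcal X$, and $r_f$ is induced by a polynomial whose Hessian at $x^\star$ is invertible.

It allows any number of local maxima.

## 3. Fast rates with a fixed ranking structure

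### 3.1 The RankOpt algorithm

For a family $W$ of functions and a finite set $S\subset\mathcal X$, define the sampling area
$$A_W(S)=\{x\in\mathcal X:\ \exists g\in W,\ r_g=r_f\text{ on }S\times S,\ g(x)\ge\max\nolimits_Sg\},$$
with $A_W(\emptyset)=\mathcal X$. We call such a $g$ a *witness* for $x$. The area shrinks as $S$ grows.

Given the past, RankOpt with structure $\mathcal R_V$ draws $X_{t+1}$ uniformly from
$$\mathcal X_t=A_V(\{X_1,\dots,X_t\}).$$
If $r_f\in\mathcal R_V$, this set contains every point at least as good as $\widehat X_t$. Hence $q(\widehat X_t)\le\mu(\mathcal X_t)$.

### 3.2 Convergence analysis

**Theorem 4 (Upper bound).** *Let $V$ be a $(D,\kappa,b)$-Remez space and let $r_f\in\mathcal R_V$. For every $n\ge1$, with probability at least $1-e^{-n/8}$, RankOpt satisfies*
$$q(\widehat X_n)\le\mu(\mathcal X_n)\le b\exp\left(-c\sqrt{\frac n{\kappa D}}\right).\tag{3}$$
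*Under Condition 1, on the same event,*
$$\|\widehat X_n-x^\star\|\le c_\alpha\big(b^{1/d}\operatorname{diam}(\mathcal X)\big)^{\frac1{1+\alpha}}\exp\left(-\frac c{d(1+\alpha)}\sqrt{\frac n{\kappa D}}\right).\tag{4}$$

For polynomials, $b^{1/d}\le4$. The bound (3) is uniform over all functions whose ranking rule lies in the structure.

The next result shows that the square root is a property of the algorithm.

**Theorem 5 (Lower bound).** *On $\mathcal X=[0,1]^2$, let*
$$f(x,y)=-(x^5+x^2y+y^2)^3-x^{17}.$$
*This function satisfies Condition 1 with $\alpha=3/2$. Run RankOpt with $V=\mathcal P_k$ for any $k\ge17$, or AdaRankOpt (Section 4) with the polynomial structures and any $p\in(0,1)$. Almost surely, for all large $n$,*
$$\|\widehat X_n-x^\star\|\ge e^{-100\sqrt n\ln n}.$$

**Remark 6 (Origin of the square root).** The level sets of this function have a long thin part. The algorithm pays separately for each scale of the level and each scale of the position along that part. Reaching accuracy $\varepsilon$ involves about $\ln^2(1/\varepsilon)$ such pairs. Thus Condition 1 and a polynomial ranking rule do not imply exponential convergence.

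**Remark 7 (Arbitrary structures).** Some restriction on the structure is necessary in Theorem 4, since RankOpt with all continuous ranking rules is pure random search. Still, Proposition 3 improves (1) for every continuous structure containing $r_f$. The set $\{q\le\theta\}$ has measure at least $\theta$ and stays in the sampling area until it is hit. So $q(\widehat X_n)\le\ln(1/\delta)/n$ with probability $1-\delta$, and the exponent in (1) becomes $1/(d(1+\alpha))$.

## 4. Adaptive algorithm and exponential convergence

### 4.1 The AdaRankOpt algorithm

Fix $p\in(0,1)$ and Remez spaces $V_1\subset V_2\subset\cdots$. Let $\widehat k_t$ be the least $k$ such that some element of $V_k$ ranks $X_1,\dots,X_t$ as $f$ does. The first point is uniform on $\mathcal X$. At each later step, AdaRankOpt tosses an independent coin.

- With probability $p$ it *explores*: $X_{t+1}$ is uniform on $\mathcal X$.
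- Otherwise it *exploits*: $X_{t+1}$ is uniform on $A_{V_{\widehat k_t}}(\{X_1,\dots,X_t\})$.

### 4.2 Theoretical properties of AdaRankOpt

Assume that $k^\star=\min\{k:r_f\in\mathcal R_{V_k}\}$ is finite, and let $(D,\kappa,b)$ be the parameters of $V=V_{k^\star}$. We keep the notation $\mathcal X_t$ for this space. Set
$$\tau=\min\{t:\widehat k_t=k^\star\},\qquad L_\star=\inf_{g\in V_{k^\star-1}}(\mu\otimes\mu)\{r_g\ne r_f\},$$
with $L_\star=1$ if $k^\star=1$. From time $\tau$ on, $\widehat k_t=k^\star$.

**Proposition 8 (Stopping time).** *We have $L_\star>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\tau\le C\,\frac{D\ln(2/L_\star)+\ln(1/\delta)}{pL_\star}.$$

The earlier bound on $\tau$ was of order $L_\star^{-2}$. In the next theorem, model selection costs only an initial delay and does not multiply the error.

**Theorem 9 (Upper bound).** *Let $\delta\in(0,1)$ and*
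$$n\ge C\,\frac{D\ln(2/L_\star)+\ln(1/\delta)}{p(1-p)L_\star}.$$
*With probability at least $1-\delta$, AdaRankOpt satisfies (3), and under Condition 1 also (4), with $n$ replaced by $(1-p)n/4$ on the right-hand sides.*

By Theorem 5, an exponential rate requires a further assumption. Nondegeneracy suffices.

**Theorem 10 (Exponential rate).** *Let $V_k=\mathcal P_k$ for all $k$. Under Condition 2, AdaRankOpt satisfies almost surely*
$$\limsup_{n\to\infty}\frac1n\ln\|\widehat X_n-x^\star\|\le-\frac{c(1-p)}{d^3}.$$

The constant $c$ is absolute. The degree, the Hessian, the domain and the other local maxima affect only the time at which this bound takes effect.

## 5. A more aggressive sampling strategy

### 5.1 The TieCut algorithm

Suppose that $r_f\in\mathcal R_{\mathcal P_k}$ for a known $k\ge1$, and let $D=\binom{d+k}d$. The algorithm keeps a convex set of candidate polynomials. It compares pairs of points that are tied under the central candidate. When no such pair is informative, the problem reduces to a line search.

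Let $\mathbb B$ be the unit ball of the norm $\operatorname{osc}$ on $\mathcal P_k$ modulo constants, and fix $\varepsilon\in(0,1]$.

> **1. Initialization.** Set $G=2\mathbb B$ and $\eta=\varepsilon/(2D^2)$.
>
> **2. Iterations.** Let $g$ be the centroid of $G$. Look for $x,x'\in\mathcal X$ with
> $$g(x)=g(x')\quad\text{and}\quad\max_{P\in G}|P(x)-P(x')|>\varepsilon.$$
> If there is no such pair, go to Step 3. Otherwise compare the two points and name them so that $f(x)\ge f(x')$. Replace $G$ by $\{P\in G:P(x)-P(x')\ge-\eta\}$ and repeat.
>
> **3. Line search.** Parametrize affinely by $[0,1]$ a segment from a minimizer to a maximizer of $g$ on $\mathcal X$. A *peak of level $j$* is a point of $2^{-j}\mathbb Z\cap[0,1]$ that is at least as good, for $f$, as its neighbours in this grid. Set $\Pi_0=\{0,1\}$ and $J=\lceil\log_2(k^4/\varepsilon)\rceil$. For $j=1,\dots,J$, let $\Pi_j$ be the set of peaks of level $j$ within distance $3k^22^{-j}$ of $\Pi_{j-1}$. If $|\Pi_j|>2k$, stop and return any point of the segment.
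>
> **4. Output.** Return the best point $\widehat X$ of $\Pi_J$.

### 5.2 Convergence analysis

**Theorem 11 (Upper bound).** *TieCut uses at most $C(D+k^3)\ln(D/\varepsilon)$ evaluations and comparisons. For every $h\in\mathcal P_k$ with $r_h=r_f$,*
$$\max h-h(\widehat X)\le2\varepsilon\operatorname{osc}h\qquad\text{and}\qquad q(\widehat X)\le4d(2\varepsilon)^{1/k}.$$

With a budget of $n$ evaluations, and under Condition 1, Proposition 3 then gives
$$\|\widehat X-x^\star\|\le c_\alpha\big(C\operatorname{diam}(\mathcal X)\big)^{\frac1{1+\alpha}}\exp\left(-\frac{cn}{d(1+\alpha)k(D+k^3)}\right).$$
This applies in particular to the function of Theorem 5.

**Theorem 12 (Lower bound).** *Let $k\ge2$. Let $n(\varepsilon)$ be the least worst-case number of comparisons of a deterministic algorithm that, for every $h\in\mathcal P_k$, queries only $r_h$ and returns $x\in\mathcal X$ with $\max h-h(x)\le\varepsilon\operatorname{osc}h$. Then*
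$$\liminf_{\varepsilon\to0}\frac{n(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac d{2\ln3}\binom{d+\lfloor k/2\rfloor-1}d.$$

For $d\ge3$ we have $k^3\le6D$. The two theorems then give $n(\varepsilon)=\Theta(k^d\ln(1/\varepsilon))$ for all small $\varepsilon$, with constants depending only on $d$.

**Remark 13 (Computational aspects).** These bounds count queries. TieCut computes centroids and optimizes known polynomials, and we make no claim about its running time.

### 5.3 Comparison with previous works

**Inference from comparisons** (Kane et al., 2017; Cohen-Addad et al., 2025). These are the works closest to Theorem 4. Kane et al. showed, by counting and volume arguments on consecutive differences, that a long sorted sample contains a point whose label can be inferred. They assume bounded bit complexity or a margin. Cohen-Addad et al. turned this idea into a sieving algorithm for linear optimization over finite sets. On a grid, its guarantee is essentially quadratic in $\ln(1/\varepsilon)$; see Zilberstein et al. (2026) for linear utilities.

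Step 2 of our Lemma 16 adapts the same idea. RankOpt has neither a grid nor a margin, and its points are dependent. The Remez inequality and a change of measure handle these two issues. Theorems 10 and 11 go further, with a cost linear in $\ln(1/\varepsilon)$.

**Cutting planes.** Step 2 of TieCut is a shallow-cut form of the centre-of-gravity method (Levin, 1965; Newman, 1965). Cohen-Addad et al. also cut in the space of objectives, using certificates of optimality for finite sets. TieCut instead uses ties and ends with a line search. Query bounds logarithmic in the accuracy are known for linear utilities (Ge et al., 2024). The global guarantees of Jamieson et al. (2012), Scheinberg and Xiong (2026) and Richtárik and Mahran (2026) for comparison oracles require convexity.

**Optimistic partitioning** (Munos, 2014; Bartlett et al., 2019). When the near-optimality dimension is zero, SOO and SequOOL have errors $e^{-\Omega(\sqrt n)}$ and $e^{-\Omega(n/\ln n)}$. They need no parametric model. Their exponents depend on the number of near-optimal cells, which can grow exponentially with $d$ and depends on the conditioning. Their bounds become polynomial when the near-optimality dimension is positive. Theorems 4, 9 and 11 have no such restriction.

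## 6. Conclusion and future work

On polynomial ranking rules, the worst-case error of RankOpt and AdaRankOpt is $\exp(-n^{1/2+o(1)})$. An exponential rate holds for AdaRankOpt at a nondegenerate maximum, and for TieCut in all cases.

Several questions remain open. Theorems 4 and 5 differ by a factor $\ln n$ in the exponent. Theorem 10 is asymptotic, and we do not claim that $d^3$ is optimal. Theorem 12 does not cover randomized algorithms. Our fast rates also leave out the nonparametric convex ranking structures.

## Appendix A. Properties of ranking structures

**Proof of Proposition 2.** For polynomials, (2) with $\kappa=k$ and $b=4d$ is the inequality of Brudnyi and Ganzburg (1973). Also $D\le(d+1)^k\le b^\kappa$.

For the second space we use their reduction to a ray. Let $x_0$ maximize $|g|$ on $K$, and put $\lambda=\mu(E)/\mu(K)$. In polar coordinates around $x_0$, some ray meets $K$ in a segment $I$ of positive length, and $E$ in a set $F$, with $\int_Ft^{d-1}dt\ge\lambda|I|^d/d$. Hence $|F|\ge\lambda|I|/d$.

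On this ray, $g$ is a combination of $N\le(2k+1)^d$ functions $e^{i\omega t}$ with $\omega$ real. Such sums satisfy $\sup_I|g|\le(C|I|/|F|)^{N-1}\sup_F|g|$ (Nazarov, 1993). This gives (2). ∎

By (2), each nonconstant element of a Remez space has iso-level sets of measure zero. For RankOpt and AdaRankOpt, the observed values are therefore almost surely distinct and nonmaximal, and the sampling areas have positive measure.

**Proof of Proposition 3.** Let $s$ be the distance from $x^\star$ to the iso-level set of $x$. By the intermediate value theorem, every point of $\mathcal X$ at distance less than $s$ from $x^\star$ is better than $x$. As in Zabinsky and Smith (1992), these points include the homothets of $\mathcal X$ with centre $x^\star$ and ratio less than $s/\operatorname{diam}(\mathcal X)$. So $q(x)\ge(s/\operatorname{diam}(\mathcal X))^d$. Condition 1 gives $\|x-x^\star\|\le c_\alpha s^{1/(1+\alpha)}$. ∎

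Two lemmas describe the functions that share a ranking rule.

**Lemma 14.** *Let $g,h$ be nonconstant elements of a Remez space. If $(g(x)-g(x'))(h(x)-h(x'))\ge0$ on a dense set of pairs, then $r_g=r_h$.*

**Proof.** By continuity the inequality holds for all pairs. Suppose that $g(x)=g(x')$ and $h(x)<h(x')$. Then $g$ is constant on the nonempty relatively open set $\{h(x)<h<h(x')\}$, which is impossible. The same argument applies with $g$ and $h$ exchanged. ∎

**Lemma 15.** *Let $h$ be a nonconstant polynomial of least degree among those inducing $r_h$ on $\mathcal X$. Every polynomial $g$ with $r_g=r_h$ is a polynomial in $h$.*

**Proof.** On $\mathcal X$, $g$ is a function of $h$, so the image of $(g,h)$ has empty interior. The Jacobian of $(g,h)$ thus has rank at most one, and $g,h$ are algebraically dependent.

We use the Gordan–Noether form of Lüroth's theorem (Schinzel, 2000, Theorems 3 and 4). It states that a field between $\mathbb R$ and $\mathbb R(x_1,\dots,x_d)$, of transcendence degree one and containing a nonconstant polynomial, is generated by a polynomial. So $\mathbb R(g,h)=\mathbb R(u)$ for a polynomial $u$.

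Write $g=\phi(u)/\chi(u)$ with $\phi,\chi$ coprime. Bézout's identity shows that $\chi(u)$ divides $1$. Hence we may write $g=\phi(u)$, and likewise $h=\psi(u)$, with $\phi,\psi$ polynomials.

Since $u$ is a rational function of $(g,h)$, the map $t\mapsto(\phi(t),\psi(t))$ is injective outside a finite set. On the interval $u(\mathcal X)$, equal values of $\psi$ force equal values of $\phi$. So $\psi$ is injective there outside a finite set. It therefore has no interior local extremum, and is strictly monotone on $u(\mathcal X)$. One of $\pm u$ then induces $r_h$, and minimality gives $\deg\psi=1$. ∎

## Appendix B. Analysis of the RankOpt algorithm

### B.1 Technical lemmas

The main lemma shows that a block of evaluations removes a fixed fraction of the sampling area. We allow the witnesses to lie only approximately in $V$, for use in Theorem 10. We assume that the iso-level sets of $f$ have measure zero. The families $W$ to which we apply the lemma are $\sigma$-compact, which ensures measurability.

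**Lemma 16 (Contraction).** *Let $V$ be a $(D,\kappa,b)$-Remez space, let $\theta\in(0,1]$, and put $m=8\lceil C_0\kappa D\ln(b/\theta)\rceil$ for a large absolute constant $C_0$. There is $\varepsilon_0=\varepsilon_0(D,\kappa,b,\theta)>0$ with the following property. Suppose that:*

- *$K\subseteq\mathcal X$ is a convex body, $E\subseteq K$ and $\mu(E)\ge\theta\mu(K)$;*
- *each $g\in W$ admits $g_0\in V$ with $\sup_K|g-g_0|\le\varepsilon_0\operatorname{osc}_Kg_0$;*
- *for $i=1,\dots,m$, the point $Y_i$ is, given the past, uniform on a set $E_i$ determined by the past;*
- *$E\supseteq E_1\supseteq\dots\supseteq E_m\supseteq E'$, where $E'\subseteq A_W(\{Y_1,\dots,Y_m\})$.*

*Then $\mathbb P\big(\mu(E')>\frac{31}{32}\mu(E)\big)\le2^{-m}$.*

**Proof.** By (2), $\sup_K|\cdot|$ is a norm on $V$. Take an Auerbach basis $\Phi=(\phi_1,\dots,\phi_D)$ for it, so that
$$\|w\|_\infty\le\sup_K|\langle w,\Phi\rangle|\le\|w\|_1\qquad(w\in\mathbb R^D).$$
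Let $\nu$ be the uniform probability on $E$, and put $\gamma=D^{-1/2}(2^{-26}\theta/b)^\kappa$. Inequality (2) gives
$$\nu\{|\langle w,\Phi\rangle|\le\gamma\}\le2^{-26}\qquad\text{whenever }\|w\|=1.\tag{5}$$

*Step 1: independent samples are spread.* Call $y\in E^m$ *spread* if its $f$-values are distinct and any $m/4$ of its points include $D$ whose feature vectors $\Phi(y_i)$ have determinant at least $\gamma^D$ in absolute value.

Draw $y$ from $\nu^m$ and scan a fixed set of $m/4$ indices. Select a point if its feature vector is at distance more than $\gamma$ from the span of those already selected. While fewer than $D$ points are selected, (5) shows that the next point is skipped with conditional probability at most $2^{-26}$. If $D$ points are selected, their determinant is at least $\gamma^D$ in absolute value. Otherwise at least $m/4-D\ge m/8$ points are skipped, which has probability at most $2^{m/4}2^{-26m/8}=2^{-3m}$. A union bound over index sets gives
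$$\nu^m(\text{not spread})\le4^{-m}.$$

*Step 2: half of a spread sample excludes the rest.* Sort a spread sample from best to worst and keep the first $m/4$ points. Keep each later point if and only if it belongs to $A_W$ of the points kept so far. Let $x_1,\dots,x_s$ be the kept points. All the others lie outside $A_W(\{x_1,\dots,x_s\})$. We show that $s\le m/2$.

Put $v_1=\Phi(x_1)$ and $v_i=\Phi(x_i)-\Phi(x_{i-1})$ for $i\ge2$. Consider the zonotope and its support function
$$Z_j=\sum_{i\le j}[-v_i,v_i],\qquad H_j(w)=\sum_{i\le j}|\langle w,v_i\rangle|.$$
The set $Z_j$ lies in $[-2m,2m]^D$ and contains $\pm\Phi(x_i)$ for $i\le j$. For $j\ge m/4$, it therefore has volume at least $(2\gamma)^D/D!\ge(2\gamma/D)^D$. A subset of a fixed cube with this volume cannot lie in an arbitrarily thin slab. Hence $H_j(w)\ge\zeta\|w\|_1$ for some $\zeta=\zeta(m,D,\gamma)>0$. We set $\varepsilon_0=\zeta/(8m)$.

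Let $m/4\le j<s$, and let $g$ be a witness for $x_{j+1}\in A_W(\{x_1,\dots,x_j\})$. Thus
$$g(x_{j+1})\ge g(x_1)>\dots>g(x_j).$$
Write $g_0-g_0(x_1)=\langle w,\Phi\rangle$. On $K$ we have $|g-g_0|\le\xi:=2\varepsilon_0\|w\|_1$. In particular $w\ne0$, because $g(x_1)>g(x_2)$. Since $\langle w,v_1\rangle=0$, telescoping gives
$$H_j(w)\le g(x_1)-g(x_j)+2(j-1)\xi.$$
It follows that
$$\langle w,v_{j+1}\rangle\ge g(x_1)-g(x_j)-2\xi\ge H_j(w)-2m\xi\ge H_j(w)/2>0.$$
So every chord of $Z_j$ parallel to $v_{j+1}$ has length at most $4\|v_{j+1}\|$. Passing to $Z_{j+1}$ lengthens each such chord by $2\|v_{j+1}\|$. Hence $\operatorname{vol}Z_{j+1}\ge\frac32\operatorname{vol}Z_j$.

Comparing the initial and final volumes gives $(3/2)^{s-m/4}\le(2mD/\gamma)^D$, so
$$s\le m/4+3D\ln(2mD/\gamma).$$
Since $\ln D\le\kappa\ln b$, we have $\ln(2mD/\gamma)\le C(1+\ln C_0)\,\kappa\ln(b/\theta)$. Thus $s\le m/2$ when $C_0$ is large.

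*Step 3: compression and change of measure.* Let $\mathcal B=\{y\in E^m:\nu(A_W(\{y_1,\dots,y_m\}))>31/32\}$. We apply the compression argument of Littlestone and Warmuth (1986). If $y\in\mathcal B$ is spread, Step 2 gives a set $I$ of at most $m/2$ indices such that all other points avoid $A_W(\{y_i:i\in I\})$. That set has $\nu$-measure more than $31/32$. Condition on $(y_i)_{i\in I}$ and sum over $I$ to get
$$\nu^m(\mathcal B)\le4^{-m}+2^m32^{-m/2}\le2\cdot8^{-m/2}.$$

If $\nu(E')>31/32$, then $(Y_1,\dots,Y_m)\in\mathcal B$ and $\nu(E_i)>31/32$ for all $i$. Whenever $\nu(E_i)>31/32$, the conditional law of $Y_i$ is at most $\frac{32}{31}\nu$. Integrating out $Y_m,\dots,Y_1$ in turn gives
$$\mathbb P(\nu(E')>31/32)\le(32/31)^m\cdot2\cdot8^{-m/2}\le2^{-m},$$
where we used $m\ge8$. ∎

For RankOpt, set $\tau=0$ and regard every step as an exploitation step. The next lemma then covers both algorithms.

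**Lemma 17 (Volume decay).** *Let $N\ge1$, and let $t$ be the time of the $N$-th exploitation step after $\tau$. Given the history up to $\tau<\infty$, with probability at least $1-e^{-N/8}$,*
$$\mu(\mathcal X_t)\le b\exp\big(-c\sqrt{N/(\kappa D)}\big).$$

**Proof.** Let $\theta$ be the right-hand side; we may assume $\theta<1$. Put $\Lambda=\ln(b/\theta)\ge\ln2$, so that $N=\kappa D\Lambda^2/c^2$. The integer $m$ of Lemma 16 is at most $C\kappa D\Lambda$. Form $M=\lfloor N/m\rfloor$ consecutive blocks of $m$ exploitation steps. For small $c$, we have $M\ge64\Lambda$ and $mM\ge N/2$.

Say that a block *fails* if the sampling area starts with measure at least $\theta$ and ends with more than $31/32$ of that measure. Apply Lemma 16 with $K=\mathcal X$, $W=V$, and $E$ the area at the start of the block. Exploration steps only shrink the areas, so its hypotheses hold. Each block fails with conditional probability at most $2^{-m}$.

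If $\mu(\mathcal X_t)>\theta$, at most $32\ln(1/\theta)\le M/2$ blocks have contracted the area by the factor $31/32$. So at least $M/2$ blocks have failed. This has probability at most
$$2^M2^{-mM/2}\le2^{-3N/16}\le e^{-N/8}.\qquad∎$$

### B.2 Upper bound

**Proof of Theorem 4.** Lemma 17 with $N=n$ gives (3). Proposition 3 then gives (4). ∎

### B.3 Lower bound

**Proof of Theorem 5.** We construct more than $n$ disjoint boxes. We then show that the algorithm must evaluate a point in each of them before it can come very close to $x^\star=0$.

*Step 1: the function.* Write $z=(x,y)$, $u=x^5+x^2y+y^2$ and $\rho=(u^3+x^{17})^{1/3}$. Smaller values of $\rho$ are better. From $x^{17}\le x^2u^3$ we obtain, away from the origin,
$$u\le\rho\le(1+x^2/3)\,u,\qquad\partial_y\rho=(u/\rho)^2(x^2+2y)\ge x^2/2.\tag{6}$$
In particular $c\|z\|^5\le\rho\le C\|z\|^2$, which gives Condition 1 with $\alpha=3/2$.

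By Lemma 15, the least degree of a polynomial inducing $r_f$ divides $17$. If it were $1$, then $f$ would be a polynomial in one linear form. The leading term $-x^{17}$ would force that form to be a multiple of $x$, but $f$ depends on $y$. So $k^\star=17$. For AdaRankOpt, $\tau$ is almost surely finite by Proposition 8, which is proved independently in Appendix C.

*Step 2: a coupling.* Condition on the history up to $\tau$, and let $S_0$ be the set evaluated so far. Almost surely its points have positive abscissas and distinct values. Let $(Z_i)$ and $(Z'_i)$ be independent sequences of independent uniform points. After $\tau$, exploration steps use the successive $Z'_i$. Exploitation steps read the successive $Z_i$ until one falls in the current sampling area, and *accept* that point.

Fix a large $n$ and consider the first $n$ steps after $\tau$. Let $A_i$ be the area against which $Z_i$ is tested, with $A_i=\emptyset$ if $Z_i$ is not read during these steps. The sets $A_i$ decrease, and $A_i$ is independent of $(Z_j)_{j\ge i}$. At most $n$ points are accepted, so
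$$\sum_i\mathbb E\,\mu(A_i)\le n.\tag{7}$$
All other evaluated points belong to $Q=S_0\cup\{Z'_1,\dots,Z'_n\}$.

*Step 3: boxes and witnesses.* Put $\Gamma=n^{23}$ and $J=\lceil4\sqrt n\rceil$. Consider the pairs $(w,\sigma)=(\Gamma^{-a},\Gamma^{-l})$, where $a,l$ are integers with $J\le l\le2J$ and $5l/4<a\le4l/3$. Their number is $O(n)$ and at least $J(J/12-1)>n$. Each pair satisfies
$$4w^{4/5}\le\sigma\le w^{3/4},\qquad\sigma\le n^{-\sqrt n},\qquad\ln(1/\sigma)=O(\sqrt n\ln n).$$

For one such pair, define
$$T=\frac n\sigma,\qquad v=\frac{\sigma x}\rho,\qquad\beta=\frac{\sigma xw}{\rho^2+w^2},\qquad\mathcal B_{w,\sigma}=\{v\le n^5,\ \beta>n^{-6}\}.$$
We have $\beta\le v\min(\rho/w,w/\rho)$. So on this box $n^{-6}\le v\le n^5$ and $n^{-11}\le\rho/w\le n^{11}$. The boxes of different pairs are therefore disjoint.

The witness will be $-P$, where $P$ is the polynomial of degree $17$
$$P=u^3+x^{17}+w^2u-w\sigma^2x^2=(\rho^2+w^2)(\rho-\Delta),\qquad\Delta=\frac{w^2(\rho-u)}{\rho^2+w^2}+\sigma x\beta.$$
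Using (6), $u\le3$ and $\sigma^2\le w$, we find
$$0\le\Delta\le\min\left\{\frac{x^2w}6+\sigma x\beta,\ \ \rho\Big(\frac13+v\beta\Big),\ \ \frac{2w^2}{\rho^2}\right\}.\tag{8}$$
Call $(z,z')$ an *inversion* if $\rho(z')<\rho(z)$ and $P(z')\ge P(z)$. In that case $P(z)\le P(z')\le(\rho(z)^2+w^2)\rho(z')$, and hence
$$0<\rho(z)-\rho(z')\le\Delta(z).\tag{9}$$

*Step 4: four likely events.* For the fixed pair, each of the following events has probability $1-O(n^{-3})$.

(a) *Every $Z_i$ with $i\le T$ has $v\le n^5$.* Since $\rho\ge x^2y$, the inequality $v>n^5$ implies $xy<\sigma n^{-5}$. As $\mu\{xy<t\}=t\ln(e/t)$, the failure probability is at most $n^{-4}\ln(en^5/\sigma)$.

(b) *Some $Z_i$ with $i\le T$ has $P<0$ and $\beta\ge1$.* On the rectangle $[2w/\sigma,3w/\sigma]\times[0,\sigma^2/(36w)]$, each of the three terms of $u$ is at most $w/4$. So $\rho\le w$ and $\sigma x\ge2w$ there, which gives $P\le2w^3-4w^3<0$ and $\beta\ge1$. The rectangle has area $\sigma/36$, so it is missed with probability at most $e^{-n/36}$.

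(c) *No accepted points $Z_i,Z_j$ with $i,j\le T$ satisfy $Z_i\in F(Z_j)$*, where
$$F(z')=\{z:\ 0<\rho(z)-\rho(z')\le x^2w/6+\sigma xn^{-6}\}.$$
By (6), for every $z'$,
$$\mu(F(z'))\le\omega:=\int_0^1\min\Big(1,\frac w3+\frac{2\sigma n^{-6}}x\Big)dx=O(\sigma n^{-5}).$$
For $j<i$, the probability that $Z_j\in A_j$ and $Z_i\in F(Z_j)$ is at most $\omega\,\mathbb E\mu(A_j)$. For $j>i$, we use $A_j\subseteq A_i$ and the independence of $A_i,Z_i,Z_j$ to bound it by $\omega\,\mathbb E\mu(A_i)$. By (7), the sum over all pairs is at most $2\omega Tn=O(n^{-3})$.

(d) *Each point of $Q$ has $\rho\ge n^{-20}$, and its value of $\rho$ differs by more than $w^{1.9}$ from that of every other point of $Q\cup\{Z_1,\dots,Z_T\}$.* The requirements involving only $S_0$ hold for large $n$. All of $Z'_1,\dots,Z'_n$ have $x\ge n^{-4}$ except with probability $n^{-3}$. By (6), any set $\{|\rho-s|\le t\}$ has measure at most $\int_0^1\min(1,4t/x^2)\,dx\le4\sqrt t$. The separation therefore fails with probability $O(nTw^{0.95})=O(n^2w^{0.15})$.

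*Step 5: every box is visited.* Assume that (a)–(d) hold, that $Z_T$ is read, and that no accepted point lies in $\mathcal B_{w,\sigma}$.

By (a), every accepted $Z_i$ with $i\le T$ has $\beta\le n^{-6}$. By (8), such a point has $\Delta\le\rho(1/3+1/n)<\rho$, and so $P>0$. By (8), (9) and (c), there is no inversion among these points.

If an inversion $(z,z')$ involves a point of $Q$, then $\rho(z)\ge n^{-20}$. Thus $\Delta(z)\le2w^2n^{40}<w^{1.9}$, which contradicts (9) and (d). The same estimate gives $P>0$ on $Q$.

So $-P$ ranks correctly, and is negative on, all points evaluated before $Z_T$ is read. It is therefore a witness for the point given by (b), which is accepted. That point has $\beta\ge1$, a contradiction.

*Step 6: conclusion.* Let $T_{\max}=n\Gamma^{2J}$. With probability $1-O(n^{-2})$, events (a)–(d) hold for all pairs. Then $Z_{T_{\max}}$ is not read, since otherwise more than $n$ disjoint boxes would each contain an accepted point.

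With probability $1-O(n^{-2})$, no point of $Q\cup\{Z_1,\dots,Z_{T_{\max}}\}$ lies within $1/(n\sqrt{T_{\max}})$ of the origin. On the intersection of these events, $\widehat X_n$ is one of these points, and
$$-\ln\|\widehat X_n\|\le(23J+3/2)\ln n\le100\sqrt n\ln n.$$
The Borel–Cantelli lemma completes the proof. ∎

## Appendix C. Analysis of the AdaRankOpt algorithm

**Proof of Proposition 8.** If $k^\star=1$ then $\tau=1$, so assume $k^\star>1$. Constant functions have loss $1$. Since ties have measure zero, dominated convergence shows that $g\mapsto(\mu\otimes\mu)\{r_g\ne r_f\}$ is continuous on the compact set
$$\Big\{g\in V_{k^\star-1}:\int g\,d\mu=0,\ \sup|g|=1\Big\}.$$
It does not vanish there, by Lemma 14 and the minimality of $k^\star$. Hence $L_\star>0$.

On pairs not tied by $f$, the error set of $g$ is $\{(x,x'):r_f(x,x')(g(x)-g(x'))\le0\}$. These are the nonpositivity sets of a vector space of dimension at most $D$, so their VC dimension is at most $D$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability $1-\delta/2$, a sample of $CL_\star^{-1}(D\ln(2/L_\star)+\ln(1/\delta))$ independent pairs meets every such set of measure at least $L_\star$.

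Consecutive exploration points, taken two at a time, supply such pairs. Once all error sets are met, $\widehat k_t=k^\star$. By Chernoff's bound, enough exploration steps occur by the stated time with probability $1-\delta/2$. ∎

**Proof of Theorem 9.** By Proposition 8, $\tau\le n/2$ with probability at least $1-\delta/3$. By Chernoff's bound, at least $N=\lceil(1-p)n/4\rceil$ of the steps with index in $(n/2,n]$ exploit, except with probability $e^{-(1-p)n/16}\le\delta/3$. Lemma 17 fails with probability at most $e^{-N/8}\le\delta/3$. The result follows from the monotonicity of $\mathcal X_t$ and Proposition 3. ∎

**Proof of Theorem 10.** Let $h$ be a polynomial of degree $k^\star$ inducing $r_f$. By Lemma 15, the polynomial of Condition 2 has the form $\phi(h)$. Since $\nabla h(x^\star)=0$, its Hessian at $x^\star$ is $\phi'(h(x^\star))\nabla^2h(x^\star)$. So $\nabla^2h(x^\star)$ is invertible, and hence negative definite.

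The algorithm and the statement are invariant under affine changes of coordinates. We may thus assume that $x^\star=0$ and
$$h(x)=-\|x\|^2+O(\|x\|^3).$$

*Step 1: the witnesses become spherical.* For $t\ge2$, let $W_t$ be the set of $g\in\mathcal P_{k^\star}$ that rank $X_1,\dots,X_t$ correctly, vanish at $0$, and have the same coefficient norm as $h$. Then $\mathcal X_t=A_{W_t}(\{X_1,\dots,X_t\})$.

The exploration points are almost surely dense. By Lemma 14, every limit point $g$ of a sequence $g_t\in W_t$ has $r_g=r_h$. By Lemma 15 and the degree bound, $g$ is an increasing affine function of $h$. The normalization gives $g=h$. So $W_t$ shrinks to $\{h\}$.

Let $R_t=\sup_{x\in\mathcal X_t}\|x\|$. Uniformly over $x\in\mathcal X_t$, we have $h(x)\ge h(\widehat X_t)-o(1)$, and $h(\widehat X_t)\to0$. Since the maximizer is unique, $R_t\to0$.

For $g\in W_t$, put $g_0(x)=\langle\nabla g(0),x\rangle-\|x\|^2$. Taylor's formula now gives, almost surely,
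$$\varepsilon_t:=\sup\left\{\frac{|g(x)-g_0(x)|}{\|x\|^2}:\ g\in W_t,\ 0<\|x\|\le2R_t\right\}\longrightarrow0.$$

Each $g_0$ lies in $V_0=\operatorname{span}\{1,x_1,\dots,x_d,\|x\|^2\}$, which is a $(d+2,2,4d)$-Remez space. Let $m$ and $\varepsilon_0$ be given by Lemma 16 for $V_0$ and $\theta=\frac12 10^{-d}$. Then $m\le Cd^2$. Call a time $t$ *regular* if $\varepsilon_t\le\min(\varepsilon_0,10^{-3})$ and $B(0,2R_t)\subseteq\mathcal X$. This event is determined by the history up to $t$, and almost surely all large times are regular.

*Step 2: the sampling area fills a fixed fraction of a ball.* Let $t$ be regular and write $R=R_t$. We first find $a\in B(0,R)$ and $g\in W_t$ with
$$g(a)\ge g(\widehat X_t),\qquad\|a-\widehat X_t\|\ge R/3.$$
If $\|\widehat X_t\|\ge R/3$, take $a=0$ and $g=h$. Otherwise take $a\in\mathcal X_t$ with $\|a\|\ge2R/3$, and let $g$ be its witness.

The midpoint $z$ of $a$ and $\widehat X_t$ satisfies $g_0(z)\ge\frac12(g_0(a)+g_0(\widehat X_t))+R^2/36$. If $\|y\|\le R/10$ and $\langle\nabla g_0(z),y\rangle\ge0$, then $g_0(z+y)\ge g_0(z)-R^2/100$. Since $|g-g_0|\le4\varepsilon_tR^2$ on $B(0,2R)$, we get
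$$g(z+y)\ge g(\widehat X_t)+\Big(\frac1{36}-\frac1{100}-8\varepsilon_t\Big)R^2\ge g(\widehat X_t).$$
Thus $\mathcal X_t$ contains a half-ball of radius $R/10$, and
$$\mu(\mathcal X_t)\ge\theta\,\mu(B(0,R_t)).\tag{10}$$

*Step 3: contraction.* Divide the time after $\max(\tau,2)$ into blocks of $m$ exploitation steps. Suppose that a block starts at a regular time $t$. We apply Lemma 16 with $V_0$, $W=W_t$, $K=B(0,R_t)$ and $E=\mathcal X_t$. The first hypothesis is (10). The second holds because $\operatorname{osc}_Kg_0\ge R_t^2$. The others hold because the sets $W_t$ and $\mathcal X_t$ decrease.

The block therefore contracts the area by the factor $31/32$ with conditional probability at least $1-2^{-m}\ge3/4$. By the strong law for bounded martingale differences, eventually at least half of all completed blocks do so. There are $(1+o(1))(1-p)n/m$ blocks by time $n$. Hence
$$\limsup_{n\to\infty}\frac1n\ln\mu(\mathcal X_n)\le-\frac{c(1-p)}{d^2}.$$
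The theorem follows from (10) and $\|\widehat X_n\|\le R_n$. ∎

## Appendix D. Analysis of the TieCut algorithm

### D.1 Upper bound

We use three classical facts.

- A closed half-space containing the centroid $g$ of a convex body $G\subset\mathbb R^N$ contains at least $1/e$ of its volume (Grünbaum, 1960).
- The Minkowski–Radon inequality states that $g-G\subseteq N(G-g)$.
- Markov's inequality gives $|P'|\le k^2\operatorname{osc}_I(P)/|I|$ on an interval $I$, for every univariate $P$ of degree at most $k$.

**Proof of Theorem 11.** Normalize $\operatorname{osc}h=1$ and put $N=D-1$.

*Step 1: the number of cuts.* Consider a cut, and let $\ell(P)=P(x)-P(x')$. We have $\ell(h)\ge0$, and $|\ell|\le1$ on $\mathbb B$. So the inclusion $h+\eta\mathbb B\subseteq G$, which holds initially, is preserved.

Also $\ell(g)=0$ and $\max_G|\ell|>\varepsilon$. By Minkowski–Radon, some $P_0\in G$ has $\ell(P_0)<-\varepsilon/N$. The homothety with centre $P_0$ and ratio $1-1/(2N)$ maps $G\cap\{\ell\le0\}$ into $G\cap\{\ell<-\eta\}$. It multiplies volumes by at least $1/2$. Each cut therefore removes at least $1/(2e)$ of the volume. Comparing $2\mathbb B$ with $\eta\mathbb B$, there are at most $2eN\ln(2/\eta)\le CD\ln(D/\varepsilon)$ cuts.

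*Step 2: reduction to a segment.* At termination $h\in G$, so $g(x)=g(x')$ implies $|h(x)-h(x')|\le\varepsilon$. On the chosen segment, $g$ takes every value that it takes on $\mathcal X$, including its value at a maximizer of $h$. The segment thus contains a point where $h\ge\max h-\varepsilon$.

*Step 3: the line search.* Each level examines $O(k^2)$ grid points around each of at most $2k$ points. The total cost is at most $Ck^3\ln(D/\varepsilon)$.

Let $P$ be the restriction of $h$ to the segment. If $P$ is constant, any point of the segment will do. Otherwise let $t^\star$ maximize $P$ on $[0,1]$, and put $\lambda=2^{-j}$.

The polynomial $P(t+\lambda)-P(t)$ is nonzero and has degree at most $k-1$. For each interior peak $t$, it has a zero in $[t-\lambda,t]$. A zero serves at most two peaks. Counting the endpoints, there are at most $2k$ peaks, so the search does not stop early.

We claim that some peak lies within $k^2\lambda$ of $t^\star$. Start from a grid point nearest to $t^\star$, and move to a strictly better neighbour until a peak is reached. Let $I$ be the smallest interval containing $t^\star$ and the visited points; we may assume $|I|>0$. Every point of $I$ is within $\lambda/2$ of a visited point. Every visited point is at least as good as the first, which is within $\lambda/2$ of $t^\star$. Markov's inequality gives
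$$\operatorname{osc}_IP=P(t^\star)-\min_IP\le\lambda k^2\operatorname{osc}_I(P)/|I|.$$
So $|I|\le k^2\lambda$, which proves the claim.

By the triangle inequality and induction on $j$, the set $\Pi_j$ contains a point within $k^22^{-j}$ of $t^\star$. Markov's inequality on $[0,1]$ bounds the final error along the segment by $k^42^{-J}\le\varepsilon$. With Step 2, this gives $\max h-h(\widehat X)\le2\varepsilon$.

Finally, if $q(\widehat X)>0$, apply (2) to $\max h-h$ with $K=\mathcal X$ and $E=\{h>h(\widehat X)\}$. This gives $1\le(4d/q(\widehat X))^k\,2\varepsilon$. ∎

### D.2 Lower bound

**Proof of Theorem 12.** We count the leaves of a decision tree, as Teytaud and Fournier (2008) did for evolution strategies. The additional point is that a leaf must nearly determine the positions of many competing optima. We minimize $P=-h$. In this proof, implicit constants may depend on $d$, $k$ and $\mathcal X$.

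*Step 1: a family with many minimizers.* Put $l=\lfloor k/2\rfloor-1$ and $M=\dim\mathcal P_l$. Choose $M$ interior points of $\mathcal X$ at which interpolation in $\mathcal P_l$ is uniquely solvable. Let $z=(z_1,\dots,z_M)$ range over a product of disjoint closed balls in $\mathcal X$ around them, small enough to preserve this property. With the Lagrange polynomials $L_i^z$, define
$$P_z(x)=\sum_{i=1}^ML_i^z(x)^2\,\|x-z_i\|^2\ \in\mathcal P_k.$$
Then $P_z(z_i)=0$ for all $i$. Since $\sum_iL_i^z=1$, we also have
$$P_z(x)\ge M^{-1}\min_i\|x-z_i\|^2.\tag{11}$$
All the $P_z$ lie in a fixed cube of the coefficient space $\mathbb R^D$.

*Step 2: classes.* An algorithm using $n$ comparisons has at most $3^n$ leaves. Fix a reachable leaf, with output $x$. The closure of the set of polynomials reaching it is a cone $\mathcal C$ defined by at most $2n$ linear inequalities. By continuity,
$$P(x)-\min P\le\varepsilon\operatorname{osc}P\qquad(P\in\mathcal C).\tag{12}$$
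The intersection of $\mathcal C$ with the cube has at most $(2n+2D)^D$ vertices. By Carathéodory's theorem, each $P_z$ reaching this leaf is a convex combination $\sum_{j=0}^D\lambda_jQ_j$ of vertices. Fix one such representation for each $z$.

Classify $z$ by its leaf, the tuple $(Q_j)$, and the type of each weight. The type records either that $\lambda_j\le\varepsilon$, or else the value of $\lceil\log_2\lambda_j\rceil$. The number of classes is at most
$$3^n(2n+2D)^{D(D+1)}\big(2+\log_2(1/\varepsilon)\big)^{D+1}.\tag{13}$$

*Step 3: each class is small.* If $z,z'$ share a class, their weights satisfy $2\lambda'_j-\lambda_j+\varepsilon\ge0$. Hence
$$P=2P_{z'}-P_z+\varepsilon\sum_jQ_j\in\mathcal C.$$
Applying (12) to $P_z$ gives $P_z(x)=O(\varepsilon)$. As $P_{z'}\ge0$, we get $P(x)\ge-O(\varepsilon)$. Applying (12) to $P$ then gives $\min P\ge-O(\varepsilon)$.

Evaluating $P$ at $z'_i$ shows that $P_z(z'_i)=O(\varepsilon)$. For small $\varepsilon$, (11) and the disjointness of the balls give $\|z'_i-z_i\|=O(\sqrt\varepsilon)$ for all $i$.

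Each class thus has diameter $O(\sqrt\varepsilon)$ in $\mathbb R^{Md}$. The classes cover a fixed set of positive volume, so (13) is $\Omega(\varepsilon^{-Md/2})$. Taking logarithms proves the theorem. ∎
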